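\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\para}[1]{\medskip\noindent{\bfseries\itshape #1.} }
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Distinguishability to Reconstruction in Neural Network\\ Gaussian Processes: A Tensor PCA Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
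Leave-one-out distinguishability (LOOD) measures what a model reveals about one training record. We ask how large it must be before the record can be \textbf{reconstructed}, and before this can be done \textbf{efficiently}. We study posterior samples of neural network Gaussian processes, including those of fully connected ReLU and GeLU networks of fixed depth. The $n$ records have bounded labels and inputs uniform on the sphere in $\R^d$, with $d^2\le n\le d^{O(1)}$. Let $B$ be the number of released models times their inverse temperature. A record whose leave-one-out residual has constant order has LOOD of order $B$. Once $B\ge d^{1+\varepsilon}$, unlimited computation recovers the inputs of all such records, up to sign. Efficient reconstruction has a different, explicit threshold $B_*$, of order between $\sqrt n$ and $\sqrt n\,d^{1/4}$ for deep ReLU and GeLU networks. Above $B_*\log^2d$, a polynomial-time attacker who knows the other records succeeds. Below $B_*d^{-\varepsilon}$, under the tensor PCA conjecture, no polynomial-time attacker who queries one model, or an ensemble average, at inverse-polynomial precision finds any undisclosed training input. In the same range we prove unconditionally that low-degree polynomials of the predictions have vanishing correlation with every attribute of the record. With $\sqrt n$ in place of $B_*$, this last bound holds for all bounded kernels and input distributions that satisfy a moment condition.
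\end{abstract}

\section{Introduction}

When a model has memorized a training record, can anyone get the record back? A privacy audit usually answers an easier question: given a candidate record, can an attacker tell whether it was used for training \citep{shokri}? Ye, Borovykh, Hayou and Shokri \citep{ye} connected the two questions. They defined \emph{leave-one-out distinguishability} (LOOD) as the divergence between the predictions of models trained with and without a record, and computed it for neural network Gaussian processes (NNGPs). They proved that the differing record is a stationary point of LOOD as a function of the query. In their experiments, maximizing LOOD reconstructed the record. They left open whether this extends to practical attacks on groups of unknown records, up to the whole training set.

That attack uses the exact prediction distribution, which amounts to infinitely many trained models. An attacker who sees finitely many models receives a finite amount of information and has limited time to search it. We determine how much information is needed, with and without the limit on time. \textbf{The two answers differ by a factor that grows with the size of the training set.}

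We release $k$ posterior samples at inverse temperature $\beta$ and call $B=k\beta$ the \emph{budget} (Section~\ref{sec:problem}). Our sharp results are for inputs uniform on the sphere in $\R^d$, bounded labels, and $d^2\le n\le d^{O(1)}$ records. The kernel is a fixed non-polynomial NNGP kernel $\sum_ja_j\ip{x}{x'}^j$ with $a_2+a_3>0$ (Section~\ref{sec:framework}). A record whose leave-one-out residual has constant order then has LOOD of order $B$. Define
\begin{equation}\label{eq:Bstar}
B_*=\min_{j\ge2:\ a_j>0}\big(d^{j/2}+n\,d^{-j/2}\big)\ \ge\ 2\sqrt n .
\end{equation}
Table~\ref{tab:results} summarizes the results of Sections~\ref{sec:attacks} and~\ref{sec:hardness}.

\begin{table}[h]
\centering
\begin{tabular}{lp{0.58\textwidth}l}
\toprule
Budget & Result & \\
\midrule
$B=o(d)$ & No attacker reconstructs the differing record. & Theorem~\ref{thm:stat}(a)\\
$B\ge d^{1+\varepsilon}$ & Unlimited computation recovers all records, with no side knowledge. & Theorem~\ref{thm:stat}(b)\\
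$B\le B_*d^{-\varepsilon}$ & Under the tensor PCA conjecture, no polynomial-time attacker with inverse-polynomial precision access to the average model finds any undisclosed record. & Corollary~\ref{cor:hard}\\
$B\le B_*d^{-\varepsilon}$ & No low-degree polynomial of the predictions predicts any attribute of the differing record. & Theorem~\ref{thm:lowdeg}\\
$B\ge B_*\log^2d$ & A polynomial-time attacker who knows the other records recovers the differing record. & Theorem~\ref{thm:attack}\\
\bottomrule
\end{tabular}
\caption{Reconstruction in the spherical setting. The two attacks recover inputs up to sign, for records whose leave-one-out residual is bounded away from zero.}
\label{tab:results}
\end{table}

For example, take a deep ReLU network, $n=d^4$, and one model at inverse temperature $d^{3/2}$. Consider the records with residual bounded away from zero. One query decides the membership of each, and polynomially many queries determine all of their inputs up to sign. Under the conjecture, an efficient black-box attacker still cannot find one of them.

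The protection comes from the other training records. They fix the low-degree components of the model, so a new record leaves its trace mainly in components of high degree. Those components are noisy tensors of high order, in which a planted vector is easy to verify and apparently hard to find. This description also identifies how the activation function affects the threshold (Section~\ref{sec:activation}).

\section{The Reconstruction Problem and its Connections to Earlier Work}
\label{sec:problem}

Let $D=\{(x_i,y_i)\}_{i\le n}$, with $n\ge3$, and $S=(x,y)$ consist of independent draws from one distribution. Inputs have law $\pi$ and labels lie in $[-1,1]$. Put $D'=D\cup\{S\}$. Let $K$ be a kernel with $K(Q,Q)\le1$ and a measurable feature map $\phi$ into a separable Hilbert space. Fix $\sigma>0$. Gaussian process regression on $D$ has mean and covariance
\[
\mu_D(Q)=K_{QD}(K_{DD}+\sigma^2I)^{-1}y_D,\qquad
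K_D(Q,Q')=K(Q,Q')-K_{QD}(K_{DD}+\sigma^2I)^{-1}K_{DQ'}.
\]

\begin{definition}[Release and budget]
A \emph{model trained on $D$ at inverse temperature $\beta\ge1$} is a draw from $\GP(\mu_D,K_D/\beta)$. The \emph{release} consists of $k\ge1$ independent models $f_1,\dots,f_k$ trained on $D'$. Its \emph{budget} is $B=k\beta$. We write $P_S$ for its law given the data, and $P_0$ for the law of $k$ models trained on $D$. An \emph{informed} attacker knows $D$.
\end{definition}

The case $\beta=1$ is the model of \citep{ye}. For finite-dimensional features, a model is also a draw from the stationary law of Langevin dynamics on the ridge regression objective at inverse temperature $\beta$. The average $\bar f=k^{-1}\sum_lf_l$ is distributed as one model at inverse temperature $B$. Throughout, we write
\[
v=K_D(x,x),\qquad r=y-\mu_D(x),\qquad c=r/(v+\sigma^2),
\]
and call $r$ the \emph{leave-one-out residual} of $S$. If labels are $\pm1$ and each sign has conditional probability at least $p_0$, then $|r|\ge1$ with probability at least $p_0$.

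For a finite query set, LOOD is the KL divergence from the law of the predictions under $P_0$ to their law under $P_S$. The next statement is the Gaussian process case of the sufficiency argument of Sablayrolles et al.\ \citep{sab}. It confirms the maximality observed in \citep{ye}.

\begin{proposition}\label{prop:lood}
Over all finite query sets, LOOD is maximized by the single query $x$, where it equals
\[
\KL(P_0\|P_S)=\frac k2\Big(\frac v{\sigma^2}-\log\big(1+\frac v{\sigma^2}\big)\Big)+\frac{B\,r^2v}{2\sigma^2(v+\sigma^2)} .
\]
\end{proposition}

\para{Reconstruction attacks}
The informed attacker is due to Balle et al.\ \citep{balle}, who recover a record from the stationarity equations of a convex model. Haim et al.\ \citep{haim} use such equations for neural networks. Provable recovery results are known for gradients, through tensor decomposition \citep{wang}, for infinitely wide networks \citep{loo}, and for several finite-width models \citep{iurada,shen,tansley}. These works give conditions under which the data can be recovered. We know of no earlier result that separates statistical from efficient reconstruction for a standard learner and locates both thresholds.

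\para{Limits on reconstruction}
The guarantees of \citep{balle,guo}, and the differential privacy of posterior sampling \citep{maciazek}, are information-theoretic. They cannot apply once the model determines the record. Privacy against attackers with bounded resources goes back to Dinur and Nissim \citep{dinur}. Levi and Dagan \citep{levi} turn accurate membership tests into reconstruction attacks, and make the attacks efficient for suitably structured distributions. Our results give a natural setting in which, under the conjecture below, this step cannot be made efficient.

\para{Tensor PCA}
An instance of \emph{order $J$ and strength $\lambda$} is $\lambda x^{\otimes J}+G$, where $x$ is uniform on $\mathbb S^{d-1}$ and $G$ has independent $\N(0,1)$ entries \citep{mr}. To \emph{solve} it is to output a unit vector $\hat x$ with $\ip{\hat x}{x}\ge1/2$. Exhaustive search succeeds at $\lambda\gg\sqrt d$. Known polynomial-time methods need $\lambda$ of order $d^{J/4}$ \citep{hss,bhh}. We call a probability \emph{negligible} if it is $d^{-\omega(1)}$, and use the following form of the usual hardness conjecture.

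\begin{conjecture}\label{conj}
For every odd $J\ge3$ and $\varepsilon>0$, every polynomial-time algorithm solves tensor PCA of order $J$ and strength $d^{J/4-\varepsilon}$ with negligible probability.
\end{conjecture}

Evidence for this threshold includes sum-of-squares and low-degree lower bounds \citep{hkprss,kwb} and average-case reductions \citep{bb}. Low-degree polynomials are a standard restricted model of computation, developed for estimation by Schramm and Wein \citep{sw}. Recovering a vector from the values of Gaussian random fields has also been studied with the replica method \citep{fyodorov,bereyhi}. Those problems have no counterpart of the dataset $D$, which determines $B_*$.

\section{Our Analytical Framework for Reconstruction}
\label{sec:framework}

\begin{definition}[Spherical setting]\label{def:sphere}
Inputs are uniform on $\mathbb S^{d-1}$, queries lie on $\mathbb S^{d-1}$, and $d^2\le n\le d^\kappa$. The kernel is $K(x,x')=\xi(\ip{x}{x'})$, where $\xi(q)=\sum_ja_jq^j$, $a_j\ge0$ and $\xi(1)=1$. Infinitely many $a_j$ are positive, and $a_2+a_3>0$. The function $\xi$ and the numbers $\kappa,\sigma$ are fixed as $d\to\infty$.
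\end{definition}

Fully connected NNGP kernels on the sphere are power series with nonnegative coefficients \citep{daniely,lee}. Algorithms use real arithmetic and can draw Gaussian variables. Statements about running time assume that $\xi$ and its weights $w_j$ below can be evaluated in polynomial time. The letter $C$ denotes constants that depend only on the fixed parameters of a statement. We write $\|\cdot\|_t$ for $L^t$ norms and $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space (RKHS) of $K$.

\para{The other records act as noise}
Let $H=I+\sigma^{-2}\sum_{i\le n}\phi(x_i)\phi(x_i)^\top$ and $\Sigma=\E\,\phi(x)\phi(x)^\top$. Then $K_D(Q,Q')=\ip{\phi(Q)}{H^{-1}\phi(Q')}$, and the RKHS norm of $K_D$ is given by $\|h\|_D^2=\|h\|_K^2+\sigma^{-2}\sum_{i\le n}h(x_i)^2$. We use a comparison that is familiar from kernel ridge regression \citep{rudi}. Set $\ell=32(\log n+\log^2n)+10+4\sigma^2$.

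\begin{lemma}\label{lem:white}
For every $K$ and $\pi$, with probability at least $1-2n^{-\log n}$,
\begin{equation}\label{eq:good}
I+n\Sigma\preceq\ell H,\qquad\text{and hence}\qquad \|h\|_K^2+n\|h\|_2^2\le\ell\,\|h\|_D^2\ \text{ for all $h$ in the RKHS.}
\end{equation}
\end{lemma}

\para{Each degree is a spiked tensor}
In the spherical setting we take $\phi=(\sqrt{w_j}\,\psi_j)_{j\ge0}$. Here $\psi_j(x)$ is the traceless part of $x^{\otimes j}$, scaled to norm one, and lies in a space $\mathcal H_j$ of dimension $N_j\asymp d^j$. The weights $w_j\ge0$ sum to one. On $\mathcal H_j$, the operator $\Sigma$ is $(w_j/N_j)I$. This decomposition underlies the analysis of kernel regression by Ghorbani et al.\ \citep{gmmm}.

It also explains \eqref{eq:Bstar}. Informally, an informed attacker observes $c\,\phi(x)$ in Gaussian noise of covariance $H/B$. If $H$ is replaced by $I+n\Sigma$, the component of degree $j$ becomes a spiked tensor of squared strength $c^2Bw_j/(1+nw_j/N_j)$. When $c$ and $w_j$ have constant order, this reaches the tensor PCA threshold $d^{j/2}$ at $B\asymp d^{j/2}+nd^{-j/2}$. The attacker chooses the best degree. The proofs use the following estimates.

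\begin{lemma}\label{lem:weights}
In the spherical setting, for each fixed $j\ge0$ and large $d$,
\begin{equation}\label{eq:weights}
w_j\ge \frac{a_j}2\qquad\text{and}\qquad \frac{w_j}{1+nw_j/N_j}\le\frac{C\,d^{j/2}}{B_*}.
\end{equation}
The minimizer in \eqref{eq:Bstar} is bounded by a constant. With probability $1-o(1)$, $v\ge1/C$.
\end{lemma}

By the last claim and Proposition~\ref{prop:lood}, LOOD has order $B$ when $|r|$ has constant order. For such a record, the means of $\bar f(x)$ under $P_0$ and $P_S$ are of order $\sqrt B$ standard deviations apart. One query therefore decides membership as soon as $B\to\infty$.

\section{Reconstructing Records with and without a Time Limit}
\label{sec:attacks}

Without a limit on computation, the threshold is $d^{1+o(1)}$ for every $n$ in our range. For a record of $D'$, let $r_i$ be its residual when it alone is left out.

\begin{theorem}[Statistical threshold]\label{thm:stat}
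In the spherical setting, fix $\varepsilon,\rho>0$.
\begin{enumerate}
\item[(a)] Every unit vector $\hat x$ computed from $D$ and the release satisfies $\Pr(|\ip{\hat x}{x}|\ge1/2)\le CB/d$.
\item[(b)] Let $B\ge d^{1+\varepsilon}$. There is an attacker who knows none of the records, makes polynomially many queries to $\bar f$, and outputs at most $n+1$ vectors with the following property. With probability $1-o(1)$, for every record of $D'$ with $|r_i|\ge\rho$, one output is within $o(1)$ of $x_i$ or $-x_i$.
\end{enumerate}
\end{theorem}

The attacker in (b) searches the sphere exhaustively. At the larger budget $B_*$, an eigenvector computation suffices.

\begin{theorem}[Efficient reconstruction]\label{thm:attack}
In the spherical setting, fix $\rho>0$ and let $B\ge B_*\log^2d$. There is a polynomial-time informed attacker who queries $\bar f$ and outputs a unit vector $\hat x$ such that, with probability $1-o(1)$, either $|r|<\rho$ or $|\ip{\hat x}{x}|\ge1-o(1)$.
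\end{theorem}

The attacker forms the residual of the stationarity equations on $D$, as in \citep{balle}:
\begin{equation}\label{eq:F}
F(Q)=\bar f(Q)+\sigma^{-2}\sum_{i\le n}K(Q,x_i)\big(\bar f(x_i)-y_i\big).
\end{equation}
It extracts the component of $F$ whose degree minimizes \eqref{eq:Bstar} and applies tensor unfolding \citep{mr,bhh}, with a correction for the known noise covariance. Both attacks also work if each answer carries independent $\N(0,\eta^2)$ noise with $\eta\le1$. The proofs are in Appendix~\ref{app:attacks}.

\section{Hardness of Reconstruction Below the Threshold}
\label{sec:hardness}

\para{An efficient attack would solve tensor PCA}
We say that an attacker has \emph{inverse-polynomial precision access} to $\bar f$ if each adaptive query $Q$ returns $\bar f(Q)$ plus independent $\N(0,\eta^2)$ noise, where $\eta=d^{-C_0}$ for an arbitrary constant $C_0$. The following is our main result. It does not assume Conjecture~\ref{conj}.

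\begin{theorem}[Reduction]\label{thm:red}
In the spherical setting, suppose that records can be sampled in polynomial time. Fix $\varepsilon\in(0,1)$ and let $B\le B_*d^{-\varepsilon}$. Consider a polynomial-time informed attacker with inverse-polynomial precision access to $\bar f$. Let $p_d$ be the probability that one of its queries or outputs $Q\in\mathbb S^{d-1}$ satisfies $|\ip Qx|>d^{-1/8}$.

For every constant $C_1$ there are an odd $J$ and a polynomial-time algorithm that, for large $d$, solves tensor PCA of order $J$ and strength $d^{J/4-\varepsilon/5}$ with probability at least
\[
(1+\sigma^{-2})^{-1/2}\,p_d-d^{-C_1}.
\]
\end{theorem}

A model contains tensors of every order, while the reduction receives a tensor of one order. Partial traces produce the lower odd orders, each near its own computational threshold. They also produce a very weak estimate of $x$, and contracting with this estimate gives the even orders near their thresholds. Orders above $J$ cannot be noticed until some query is correlated with $x$, and such a query already solves the instance. Appendix~\ref{app:red} gives the proof.

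\begin{corollary}[No undisclosed record can be found]\label{cor:hard}
Assume Conjecture~\ref{conj}, and keep the setting and budget of Theorem~\ref{thm:red}. Give a polynomial-time attacker the first $n_0$ records of $D'$, for any $0\le n_0\le n$, and inverse-polynomial precision access to $\bar f$. The probability that it outputs a unit vector whose inner product with some undisclosed input exceeds $d^{-1/8}$ in absolute value is negligible.
\end{corollary}

\begin{proof}
An informed attacker can insert $S$ at a uniformly random undisclosed position and run the given attacker. By exchangeability, the probability in question is at most $(n+1)p_d$. Since $C_1$ is arbitrary, Theorem~\ref{thm:red} and the conjecture make $p_d$ negligible.
\end{proof}

This covers the leave-one-group-out problem of \citep{ye} for every group size. For $d^{1+\varepsilon}\le B\le B_*d^{-\varepsilon}$, that problem is statistically solvable by Theorem~\ref{thm:stat}(b), and under the conjecture it has no efficient solution in this access model.

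\para{An unconditional barrier for general kernels}
For low-degree polynomials we need no conjecture. We also allow exact answers from all $k$ models and much more general data.

\begin{definition}
The pair $(K,\pi)$ is \emph{$A$-regular at sample size $n$} if $\|h\|_t\le t^A(\|h\|_2^2+\|h\|_K^2/n)^{1/2}$ for every $h$ in the RKHS and every even $t\ge2$.
\end{definition}

\begin{lemma}\label{lem:regular}
Let $\pi$ be log-concave, uniform on a sphere, or uniform on a discrete cube. Then $(K,\pi)$ is $A$-regular at sample size $n$ in each of the following cases, with $A$ depending only on $J$ or $\kappa$.
\begin{enumerate}
\item[(i)] $K$ is a polynomial of degree at most $J$ in each argument.
\item[(ii)] $\pi$ is supported in the unit ball, $\E\ip{x}{x'}^2\le n^{-1/\kappa}$ for independent $x,x'\sim\pi$, and $K(x,x')=\sum_ja_j\ip{x}{x'}^j$ with $a_j\ge0$ and $\sum_ja_j\le1$.
\end{enumerate}
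\end{lemma}

Case (i) requires no symmetry of the kernel, so it includes convolutional networks with polynomial activations. Case (ii) includes the spherical setting.

\begin{theorem}[Low-degree barrier]\label{thm:lowdeg}
Let $(K,\pi)$ be $A$-regular at sample size $n$, and condition on any $D$ satisfying \eqref{eq:good}. Let $p$ be a polynomial of degree at most $m$ in any finite number of predictions $f_l(Q)$. Its queries and coefficients may depend on $D$. For every square-integrable attribute $g(S)$,
\[
\mathrm{Corr}\big(p,g(S)\big)^2\le C\,m^{3A+1}\,\frac{B\log^3n}{\sqrt n},
\]
where $C$ depends only on $A$ and $\sigma$. In the spherical setting, the left side is also at most $C\,m^{C}B\log^4d/B_*$.
\end{theorem}

In particular, when $B\le B_*d^{-\varepsilon}$ there is a $\delta>0$ such that polynomials of degree $d^\delta$ estimate $x$, $xx^\top$ and $y$ with asymptotically the same mean squared error as a constant. The proof is in Appendix~\ref{app:lowdeg}.

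\para{Query optimization}
A last bound applies to every kernel and data distribution, and to attackers with unlimited computation.

\begin{proposition}\label{prop:query}
Suppose that an informed attacker makes $N$ adaptive queries, each answered exactly by all $k$ models. The joint law of $D$, $S$ and the transcript changes by at most $C\sqrt{NB/n}\,\log n$ in total variation if the models are trained on $D$ instead of $D'$. Here $C$ depends only on $\sigma$.
\end{proposition}

For instance, $T$ steps of gradient ascent on an empirical LOOD objective, with gradients computed by finite differences, use $O(Td)$ queries. They reveal essentially nothing about $S$ when $B\ll n/(Td\log^2n)$.

\section{How the Activation Function Sets the Threshold}
\label{sec:activation}

Let $\Delta$ be the distance from $\log_dn$ to the set $\{j\ge2:a_j>0\}$. Since $d^{j/2}+nd^{-j/2}\asymp\sqrt n\,d^{|j-\log_dn|/2}$, we have
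\[
B_*\asymp\sqrt n\;d^{\Delta/2}.
\]
The architecture affects the exponent only through the set of degrees present in its kernel.

\begin{proposition}
Consider the normalized NNGP kernel of a fully connected network of fixed depth. With ReLU or GeLU and at least two hidden layers, every $a_j$ is positive, so $\Delta\le1/2$. With the activation $\mathrm{erf}$ and no biases, $a_j>0$ exactly for odd $j$, so $\Delta=1$ when $\log_dn$ is an even integer.
\end{proposition}

\begin{proof}
The kernel is a composition of layer maps. Up to normalization and a bias term, the coefficients of each map are the squared Hermite coefficients of the rescaled activation \citep{daniely}. For ReLU and GeLU, those of degrees $0$ and $1$ are positive, as are infinitely many others. A composition of two maps thus dominates, coefficient by coefficient, a positive multiple of $(1+q)^i$ for arbitrarily large $i$. Further layers preserve positivity because their linear coefficient is positive. For $\mathrm{erf}$, each map is a positive multiple of $\arcsin(\gamma q)$ with $0<\gamma<1$. It is odd and has all odd coefficients positive, and composition preserves both properties.
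\end{proof}

Ye et al.\ \citep{ye} report that GeLU leaks more than ReLU. In the spherical setting, deep networks with these two activations have the same reconstruction exponents. Symmetry of the activation does change the exponent. At $n=d^4$, the threshold $B_*$ has order $d^2$ for deep ReLU and GeLU networks, and order $d^{5/2}$ for $\mathrm{erf}$.

\section{Conclusions}

For NNGPs on spherical data, membership inference becomes possible when LOOD exceeds a constant, and reconstruction when it exceeds about $d$. Efficient informed reconstruction becomes possible near $B_*\ge2\sqrt n$. Below that value, low-degree attacks fail, and any efficient attack on the average model at inverse-polynomial precision would refute the tensor PCA conjecture. A larger training set can therefore make extraction computationally harder while leaving the order of each record's LOOD unchanged.

\para{Future work}
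Our results concern Gaussian process regression, and the gap they exhibit opens when $n\gg d^2$. The image experiments of \citep{ye} lie outside this range. It would be useful to know whether an intrinsic dimension can replace $d$, and whether the gap persists under feature learning. Our efficient attack also needs to know $D$. For attackers who know none of the data, Corollary~\ref{cor:hard} gives a lower bound on the computational threshold, and its exact value remains open.

\appendix

\section{Deferred proofs for Sections~\ref{sec:problem} and~\ref{sec:framework}}

\subsection{Adding one record}

\begin{proof}[Proof of Proposition~\ref{prop:lood}]
The law $\GP(\mu_D,K_D/\beta)$ is the posterior for prior covariance $K/\beta$ and noise variance $\sigma^2/\beta$. Bayes' rule gives
\begin{equation}\label{eq:LR}
L_S:=\frac{dP_S}{dP_0}\propto\prod_{l\le k}\exp\Big(-\frac{\beta(f_l(x)-y)^2}{2\sigma^2}\Big).
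\end{equation}
This depends only on the predictions at $x$. Those predictions therefore attain $\KL(P_0\|P_S)$, and by data processing no query set exceeds it. Gaussian conditioning gives
\begin{equation}\label{eq:update}
\mu_{D'}=\mu_D+c\,K_D(\cdot,x),\qquad K_{D'}=K_D-\frac{K_D(\cdot,x)K_D(x,\cdot)}{v+\sigma^2}.
\end{equation}
Put $\tau=v/(v+\sigma^2)$. The variable $f_l(x)-\mu_D(x)$ has law $\N(0,v/\beta)$ under $P_0$ and $\N(cv,(1-\tau)v/\beta)$ under $P_S$. The formula is $k$ times the divergence between these laws.
\end{proof}

We record two consequences. First, call $\GP(\mu_{D'},K_D/B)$ the \emph{shifted law}. The true law of $\bar f$ has density
\begin{equation}\label{eq:shift}
\sqrt{1+v/\sigma^2}\,\exp\Big(-\frac{B(\bar f(x)-\mu_{D'}(x))^2}{2\sigma^2}\Big)\le\sqrt{1+\sigma^{-2}}
\end{equation}
with respect to the shifted law.

Second, write $x_{n+1}=x$ and $\mu_{D'}=\sum_{i\le n+1}\alpha_iK(\cdot,x_i)$, where $\alpha=(K_{D'D'}+\sigma^2I)^{-1}y_{D'}$. Block inversion gives $\alpha_i=r_i/(v_i+\sigma^2)$, where $v_i\le1$ is the leave-one-out variance of record $i$. In particular $\alpha_{n+1}=c$. Bounded labels and exchangeability give
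\begin{equation}\label{eq:alpha}
|\alpha|^2\le(n+1)\sigma^{-4},\qquad \E c^2\le\sigma^{-4}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:white}}

We use the matrix Chernoff inequalities \citep{tropp}. Let $X$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, with $\E X=\mu I$. Then
\begin{equation}\label{eq:chernoff}
\Pr(\lambda_{\min}(X)\le\mu/2)\le Ne^{-\mu/(8R)},\qquad \Pr(\lambda_{\max}(X)\ge t)\le N2^{-t/R}\quad(t\ge2e\mu).
\end{equation}

Put $\delta=n^{-\log n}$ and $L=16\log(n^2/\delta^2)$, so that $\ell=L+10+4\sigma^2$. If $L>n$, the lemma follows from $\Sigma\preceq I$. Otherwise, let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\delta/n^2$. Since $\operatorname{tr}\Sigma\le1$, we have $\dim E\le n^2/\delta$. Subscripts $E$ and $\perp$ denote the two orthogonal projections. Let $\Phi\theta=(\ip{\theta}{\phi(x_i)})_{i\le n}$.

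The Gram matrix of the $\phi_\perp(x_i)$ has diagonal entries at most $1$. Its off-diagonal part has expected squared Frobenius norm at most $n^2\operatorname{tr}\Sigma_\perp^2\le\delta$. So, with probability at least $1-\delta$, $|\Phi\theta_\perp|^2\le2|\theta|^2$ for all $\theta$.

On $E$, let $M=n\Sigma_E+LI$. The matrices $M^{-1/2}(\phi_E(x_i)\phi_E(x_i)^\top+\frac LnI)M^{-1/2}$ have norm at most $2/L$, and their sum has mean $I$. By \eqref{eq:chernoff}, with probability at least $1-\delta$, all $\theta$ satisfy $n\theta_E^\top\Sigma\theta_E\le2|\Phi\theta_E|^2+L|\theta|^2$. On both events,
\[
|\theta|^2+n\theta^\top\Sigma\theta\le4|\Phi\theta|^2+(L+10)|\theta|^2\le\ell\,\theta^\top H\theta. \tag*{\qed}
\]

\subsection{Spherical harmonics and the proof of Lemma~\ref{lem:weights}}

We recall standard facts \citep{atkinson}. Let $\mathcal H_j$ be the space of symmetric traceless tensors of order $j$, and let $\Pi_j$ be the orthogonal projection onto it. Put $b_j=|\Pi_jx^{\otimes j}|$ and $\psi_j(x)=\Pi_jx^{\otimes j}/b_j$. Let $G_j$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S^{d-1}$, with $G_j(1)=1$. Then $b_j^2G_j$ is monic, and
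\[
\ip{\psi_j(x)}{\psi_j(x')}=G_j(\ip{x}{x'}),\qquad \E\,\psi_i(x)\psi_j(x)^\top=\mathbf 1_{i=j}\,I/N_j .
\]
Every continuous positive semidefinite kernel of the form $\xi(\ip{x}{x'})$ has an expansion $\xi=\sum_jw_jG_j$. Its weights are $w_j=N_j\E[\xi(q)G_j(q)]\ge0$, where $q=\ip{x}{x'}$ for independent uniform $x,x'$.

Laplace's formula states that $G_j(q)=\E(q+\mathrm i\sqrt{1-q^2}\,U)^j$, where $U$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Both $\|q\|_t$ and $\|U\|_t$ are at most $C\sqrt{t/d}$. Hence, for fixed $j$, the coefficients of $G_j(q)-q^j$ are $O(1/d)$, and $b_j=1-O(1/d)$. Since $|q+\mathrm i\sqrt{1-q^2}\,U|\le\min(1,|q|+|U|)$, we also have
\begin{equation}\label{eq:tail}
\sup_{i\ge j}|G_i(q)|\le\big(|q|+C\sqrt{j/d}\big)^j .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Each term $a_iq^i$ contributes a nonnegative amount to $w_j$, and $a_jq^j$ contributes $a_jb_j^2$. Thus $w_j\ge a_j/2$.

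For the second bound we may assume $w_j>0$. We must show $1/w_j+n/N_j\ge d^{-j/2}B_*/C$. Suppose $j\ge2$, and let $i\ge j$ be the least index with $a_i>0$. The terms of $\xi$ of degree below $j$ are orthogonal to $G_j$, and the remaining terms sum to at most $|q|^i$ in absolute value. As $\|G_j\|_2=N_j^{-1/2}$, we get $w_j\le\sqrt{N_j}\,\|q^i\|_2\le Cd^{(j-i)/2}$. Therefore
\[
1/w_j+n/N_j\ge d^{-j/2}\big(d^{i/2}+nd^{-j/2}\big)/C\ge d^{-j/2}B_*/C .
\]
Suppose $j\le1$. The assumptions $a_2+a_3>0$ and $n\ge d^2$ give $B_*\le2n/\sqrt d$. So $n/N_j=nd^{-j}\ge d^{-j/2}B_*/2$.

Finally, fix $j>\kappa$ with $a_j>0$. Then $B_*\le2d^{j/2}$, which bounds the minimizer in \eqref{eq:Bstar}. Let $\theta\in\mathcal H_j$ be the part of $\psi_j(x)$ orthogonal to $\psi_j(x_1),\dots,\psi_j(x_n)$. Then $\E(1-|\theta|^2)\le n/N_j\to0$. Since $H\theta=\theta$, we have $v\ge\ip{\theta}{\phi(x)}^2/|\theta|^2=w_j|\theta|^2$.
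\end{proof}

\section{Deferred proofs for Section~\ref{sec:attacks}}
\label{app:attacks}

For fixed $j$ with $a_j>0$, define $T_j[h]=(N_j/w_j)\,\E_Q[h(Q)\psi_j(Q)]$, with $Q$ uniform on the sphere. This map sends $K(\cdot,x)$ to $\psi_j(x)$. It sends a centered Gaussian process with covariance $\ip{\phi(Q)}{M\phi(Q')}$ to a Gaussian tensor with covariance $M_{jj}/w_j$, where $M_{jj}$ is the block of $M$ on $\mathcal H_j$.

The functions $\bar f$ and $F$ have second moments bounded by $d^{O(1)}$. By Chebyshev's inequality, polynomially many uniform queries estimate $T_j[\bar f]$ and $T_j[F]$ to Euclidean error $d^{-2j}$ with probability $1-o(1)$. If answers are noisy, each query is repeated polynomially many times.

\subsection{Proof of Theorem~\ref{thm:stat}}

(a) The two Gaussian laws in the proof of Proposition~\ref{prop:lood} give $\KL(P_S\|P_0)\le B(\sigma^{-2}+c^2)/2$. By \eqref{eq:alpha}, this has expectation at most $CB$. If the models are trained on $D$, then $\hat x$ is independent of $x$, and $|\ip{\hat x}{x}|\ge1/2$ has probability at most $2e^{-d/8}$. If its true probability is $p$, data processing gives $p\,(d/8-\log2)-\log2\le CB$.

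(b) We may assume $\varepsilon\le1/10$. Put $\theta=d^{-\varepsilon/10}$. Fix $j\ge3$ with $a_j>0$, so large that $n(3\theta)^j\le1/d$ for large $d$. We have
\[
T_j[\bar f]=\sum_{i\le n+1}\alpha_i\psi_j(x_i)+B^{-1/2}Z,
\]
where $Z$ is centered Gaussian with covariance at most $I/w_j$, because $K_{D'}\preceq K$. By a union bound over a net of the sphere, $\sup_Q|\ip{Z}{\psi_j(Q)}|\le C\sqrt d$ with probability $1-o(1)$. With probability $1-o(1)$, all distinct inputs also satisfy $|\ip{x_i}{x_l}|\le d^{-1/3}$. We work on these events.

Let $\hat T$ be the estimate of $T_j[\bar f]$. Put $R(Q)=\ip{\hat T}{\psi_j(Q)}$ and $I(Q)=\{i:|\ip{Q}{x_i}|\ge2\theta\}$. By \eqref{eq:alpha}, $\sum_i|\alpha_i|\le Cn$. So \eqref{eq:tail} gives, uniformly in $Q$,
\begin{equation}\label{eq:R}
R(Q)=\sum_{i\in I(Q)}\alpha_iG_j(\ip{Q}{x_i})+O(d^{-\varepsilon/2}).
\end{equation}
Any set of at most $\lceil\theta^{-2}\rceil$ inputs has a Gram matrix of norm $1+O(d^{-\varepsilon/2})$. It follows that $|I(Q)|<\lceil\theta^{-2}\rceil$ and that $\sum_{i\in I(Q)}\ip{Q}{x_i}^2\le1+O(d^{-\varepsilon/2})$. Let $q(Q)=\max_{i\in I(Q)}|\ip{Q}{x_i}|$, with $q(Q)=0$ if $I(Q)$ is empty. Since $j\ge3$ and $G_j(q)=q^j+O(1/d)$,
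\begin{equation}\label{eq:bessel}
\sum_{i\in I(Q)}|G_j(\ip{Q}{x_i})|\le q(Q)+O(d^{-\varepsilon/2}).
\end{equation}

The attacker runs at most $n+1$ rounds. Call $Q$ \emph{feasible} if its inner product with every earlier output is at most $\theta$ in absolute value. Each round outputs a feasible maximizer of $|R|$, if there is a feasible point.

Suppose inductively that the earlier outputs are within $O(d^{-\varepsilon/4})=o(\theta)$ of distinct inputs, up to sign. Call those inputs recovered. Then every unrecovered input is feasible, and for feasible $Q$ the set $I(Q)$ contains only unrecovered inputs. Let $\alpha_*$ be the largest $|\alpha_i|$ among unrecovered inputs. If one of them has $|r_i|\ge\rho$, then $\alpha_*\ge\rho/(1+\sigma^2)$. Evaluating \eqref{eq:R} at the input attaining $\alpha_*$ shows that the next output $Q$ has $|R(Q)|\ge\alpha_*-O(d^{-\varepsilon/2})$. Now \eqref{eq:R} and \eqref{eq:bessel} give $q(Q)\ge1-O(d^{-\varepsilon/2})$, with a constant independent of the round. So $Q$ is within $O(d^{-\varepsilon/4})$ of an unrecovered input, up to sign. The induction continues until every record with $|r_i|\ge\rho$ is recovered. \qed

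\subsection{Proof of Theorem~\ref{thm:attack}}

By \eqref{eq:shift}, it suffices to show that the attack fails with probability $o(1)$ under the shifted law. The map $h\mapsto h+\sigma^{-2}\sum_{i\le n}K(\cdot,x_i)h(x_i)$ acts as $H$ on feature coefficients. It sends $\mu_D$ to $\sigma^{-2}\sum_{i\le n}y_iK(\cdot,x_i)$, and $K_D(\cdot,x)$ to $K(\cdot,x)$. By \eqref{eq:update}, the function $F$ of \eqref{eq:F} thus has mean $cK(\cdot,x)$ and covariance $\ip{\phi(Q)}{H\phi(Q')}/B$.

Let $j$ minimize \eqref{eq:Bstar}. Given the data,
\[
T_j[F]=c\,\psi_j(x)+B^{-1/2}Z,\qquad Z\sim\N(0,V),\qquad V=\frac{I}{w_j}+\sigma^{-2}\sum_{i\le n}\psi_j(x_i)\psi_j(x_i)^\top .
\]
The attacker knows $V$. By \eqref{eq:chernoff}, $\|V\|\le C(\log d+nd^{-j})$ with probability $1-o(1)$. On this event, $\zeta:=\|V\|d^{j/2}/B\le C/\log d$.

Regard tensors as $d\times d^{j-1}$ matrices. Let $\Psi$ be the matrix of $\psi_j(x)$, and let $\hat T$ be the estimate of $T_j[F]$. The attacker outputs a top eigenvector of
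\[
M=\hat T\hat T^\top-B^{-1}\E[ZZ^\top\mid D].
\]
We bound each term of $M$ in operator norm, with probability $1-o(1)$.
\begin{itemize}
\item Since $|\psi_j(x)-x^{\otimes j}|^2=2-2b_j$, we have $\Psi\Psi^\top=xx^\top+O(d^{-1/2})$.
\item For unit vectors $u,u'\in\R^d$, the variable $u^\top\Psi Z^\top u'$ is centered Gaussian with variance at most $\|V\|$. A union bound over $1/4$-nets gives $\|\Psi Z^\top\|\le C\sqrt{d\|V\|}\le C\sqrt{B\zeta}$.
\item For a unit vector $u$, the vector $Z^\top u\in\R^{d^{j-1}}$ is centered Gaussian with covariance at most $\|V\|I$. Bernstein's inequality for $|Z^\top u|^2$ and a $1/4$-net give $\|ZZ^\top-\E[ZZ^\top\mid D]\|\le C\|V\|(d^{j/2}+d)\le CB\zeta$.
\item We have $|T_j[F]|\le|c|+Cd^{j/4}$. So the estimation error changes $M$ by $o(1+|c|)$.
\end{itemize}
If $|r|\ge\rho$, then $|c|\ge\rho/(1+\sigma^2)$, and these bounds give $\|M/c^2-xx^\top\|=o(1)$. The top eigenvector therefore has $|\ip{\hat x}{x}|=1-o(1)$. \qed

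\section{Deferred proofs for Section~\ref{sec:hardness}}

\subsection{Proof of Lemma~\ref{lem:regular} and two moment bounds}

For the listed distributions, polynomials $h$ of degree at most $J$ satisfy $\|h\|_t\le t^{A_J}\|h\|_2$ for $t\ge2$, where $A_J$ depends only on $J$ \citep{cw,beckner,odonnell}. This proves (i).

For (ii), let $q=\ip{x}{x'}$. Apply the inequality for linear functions first in $x$. Then apply it in $x'$ to each term of the sum of squares $\E_x\ip{x}{x'}^2$. This gives $\|q\|_t\le t^{2A_1}\|q\|_2$. Take $J=\lceil2\kappa\rceil$ and write $K=K_1+K_2$, where $K_1$ contains the terms of degree at most $J$. Then $|K_2|\le|q|^J$, so $\|K_2\|_t\le(Jt)^{2A_1J}/n$.

Any $h$ in the RKHS splits as $h_1+h_2$. Here $h_1$ is a polynomial of degree at most $J$, and $h_2=\ip{\theta}{\phi_2}$ for a feature map $\phi_2$ of $K_2$ and some $|\theta|\le\|h\|_K$. For even $t$,
\[
\E h_2^t=\ip{\theta^{\otimes t}}{\E\phi_2^{\otimes t}}\le|\theta|^t(\E K_2^t)^{1/2},\qquad\text{so}\qquad\|h_2\|_t\le(Jt)^{A_1J}\|h\|_K/\sqrt n .
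\]
Also $\|h_1\|_t\le t^{A_J}(\|h\|_2+\|h_2\|_2)$. Adding the two bounds proves (ii), since constants can be absorbed into a power of $t\ge2$. \qed

\medskip
Now suppose that $(K,\pi)$ is $A$-regular and that $D$ satisfies \eqref{eq:good}. Then $\|h\|_t\le t^A\sqrt{\ell/n}\,\|h\|_D$ for even $t$. We have $\|K_D(\cdot,x')\|_D\le1$ for every $x'$. The normal equations give $\|\mu_D\|_D^2=\sigma^{-2}\sum_{i\le n}y_i\mu_D(x_i)\le\sigma^{-1}\sqrt n\,\|\mu_D\|_D$. Therefore, for even $t$,
\begin{equation}\label{eq:moments}
\|K_D\|_{L^t(\pi\otimes\pi)}\le t^A\sqrt{\ell/n},\qquad\|c\|_t\le\sigma^{-2}\big(1+\|\mu_D\|_t\big)\le Ct^A\sqrt\ell .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:red}}
\label{app:red}

Treat the attacker's outputs as queries, and let $d^{C_2}$ bound the total number of queries. Let $J$ be an odd constant that is large in terms of $C_0,C_1,C_2$ and $\kappa$. The algorithm receives an instance with spike $x$ and samples $D$. For the analysis only, draw a label $y$ for $x$, which defines $c$. Except with negligible probability,
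\begin{equation}\label{eq:events}
D\text{ satisfies }\eqref{eq:good},\qquad|c|\le d^{\varepsilon/20},\qquad\max_{i\le n}|\ip{x_i}{x}|\le d^{-1/8}.
\end{equation}
The bound on $c$ follows from \eqref{eq:moments} and Markov's inequality with an arbitrarily large fixed $t$.

\para{Step 1: tensors of every order up to $J$}
We use Gaussian cloning \citep{bbh} and partial traces \citep{hsss}. Reductions that change the order of a tensor PCA instance are also studied in \citep{bh}.

Append $J+3$ independent standard Gaussian tensors to the instance. Mix the $J+4$ tensors by an orthogonal matrix whose first column has all entries $(J+4)^{-1/2}$. Given $x$, this produces $J+4$ independent instances of strength $\asymp d^{J/4-\varepsilon/5}$. Reserve two for Step 5, and use each of the others once.

Tracing over two indices and dividing by $\sqrt d$ lowers the order by two, divides the strength by $\sqrt d$, and leaves the noise standard Gaussian. So one copy can be turned into an instance of any odd order $j\le J$, with known strength $\asymp d^{j/4-\varepsilon/5}$.

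Turn one copy into an instance of order one, and normalize it to a unit vector $u$. Its strength is $\asymp d^{1/4-\varepsilon/5}\ge d^{1/20}$. So, except with negligible probability,
\[
s:=\ip ux\ge d^{-1/4-\varepsilon/5}/C .
\]
For each even $j<J$, contract one index of a fresh instance of order $j+1$ with $u$. This multiplies the strength by $s$ and leaves the noise standard Gaussian. Finally, apply $\Pi_j$ to the instance of each order. Given $(D,x,y,u)$, we now have independent tensors
\[
X_j\sim\N\big(\lambda_j\psi_j(x),\,I_{\mathcal H_j}\big),\qquad\lambda_j\ge d^{j/4-2\varepsilon/5}/C,\qquad0\le j\le J .
\]
For odd $j$ the number $\lambda_j$ is known. For even $j$ it is a known multiple of $s$.

\para{Step 2: matching the strengths}
Put $h_j=(1+nw_j/N_j)/\ell$ and $t_j=c\sqrt{Bw_j/h_j}$. By \eqref{eq:weights}, \eqref{eq:events} and $B\le B_*d^{-\varepsilon}$,
\[
|t_j|\le Cd^{j/4-9\varepsilon/20}\log d=o(\lambda_j).
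\]
If $c$ and $s$ were known, we could multiply $X_j$ by $t_j/\lambda_j$ and add independent noise of variance $1-(t_j/\lambda_j)^2$. This would give independent tensors $Y_j\sim\N(t_j\psi_j(x),I_{\mathcal H_j})$.

The algorithm instead tries every pair $(\hat c,\hat s)$ on a grid of mesh $d^{-J}$ in $[-d,d]\times(0,1]$, skipping pairs that require a negative variance. It carries out Steps 3 and 4 for each pair. For the pair closest to $(c,s)$, each resulting strength differs from $t_j$ by at most $Cd^{J/4+1-J}$. So, up to an error $o(d^{-C_1})$ in total variation, we may assume that this run has exactly the tensors $Y_j$.

\para{Step 3: simulating the model}
Let
\[
\chi(Q)=H^{-1}\phi(Q)=\phi(Q)-\sum_{i\le n}\gamma_i(Q)\phi(x_i),\qquad\gamma(Q)=(K_{DD}+\sigma^2I)^{-1}K_{DQ},
\]
and let $\chi_j(Q)$ be its block in $\mathcal H_j$. We have $K_D(Q,Q')=\ip{\chi(Q)}{H\chi(Q')}$. By \eqref{eq:good}, $H\succeq\bigoplus_jh_jI_{\mathcal H_j}$. Hence the kernel
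\[
K^\circ(Q,Q')=K_D(Q,Q')-\sum_{j\le J}h_j\ip{\chi_j(Q)}{\chi_j(Q')}
\]
is positive semidefinite. With an independent $f^\circ\sim\GP(0,K^\circ/B)$, define
\[
f^{\rm sim}(Q)=\mu_D(Q)+\sum_{j\le J}\sqrt{h_j/B}\,\ip{\chi_j(Q)}{Y_j}+f^\circ(Q).
\]
The blocks $\chi_j$ and the kernel $K^\circ$ can be evaluated in polynomial time. The process $f^\circ$ is sampled one query at a time by Gaussian conditioning. The run stops if it meets an invalid covariance, which does not happen under \eqref{eq:good}.

Given $(D,x,y,u)$, the process $f^{\rm sim}$ is Gaussian with covariance exactly $K_D/B$. Since $K_D(Q,x)=\ip{\chi(Q)}{\phi(x)}$, its mean is $\mu_{D'}-e$, where
\[
e(Q)=c\sum_{j>J}w_j\Big(G_j(\ip Qx)-\sum_{i\le n}\gamma_i(Q)\,G_j(\ip{x_i}{x})\Big).
\]
Thus $f^{\rm sim}+e$ has the shifted law. Call $Q$ \emph{close} if $|\ip Qx|>d^{-1/8}$. We have $\sum_i|\gamma_i(Q)|\le n/\sigma^2$. By \eqref{eq:tail} and \eqref{eq:events}, every $Q$ that is not close satisfies $|e(Q)|\le Cd^{\kappa+1-J/8}$.

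\para{Step 4: obtaining a close query}
Run the attacker on $D$ and $f^{\rm sim}$, adding the answer noise. Compare this with a run on $f^{\rm sim}+e$ that uses the same $f^{\rm sim}$ and the same internal randomness of the attacker. At a query that is not close, the two noisy answers can be coupled to agree except with probability $|e(Q)|/\eta$. The two runs therefore make the same queries, up to and including the first close query, except with probability
\[
Cd^{C_0+C_2+\kappa+1-J/8}=o(d^{-C_1}).
\]
By \eqref{eq:shift}, a close query occurs under the shifted law with probability at least $(1+\sigma^{-2})^{-1/2}p_d$. Collect all queries from all runs. This list has polynomial length, and it contains a close query with probability at least $(1+\sigma^{-2})^{-1/2}p_d-o(d^{-C_1})$.

\para{Step 5: recovering the spike}
For each $Q$ in the list, contract the first reserved instance with $Q^{\otimes(J-1)}$ and normalize. If $Q$ is close, the contraction is a standard Gaussian vector plus $x$ times a coefficient of at least $d^{J/4-\varepsilon/5-(J-1)/8}/C\ge d$. The coefficient is positive because $J-1$ is even. Except with negligible probability, this gives a candidate $z$ with $\ip zx=1-o(1)$.

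Output the candidate $z$ for which $z^{\otimes J}$ has the largest inner product with the second reserved instance. Except with negligible probability, the noise in all these inner products is at most $\log d$, which is much smaller than the strength. The output therefore satisfies $\ip zx^J=1-o(1)$ and solves the instance. \qed

\subsection{Proof of Theorem~\ref{thm:lowdeg}}
\label{app:lowdeg}

Fix $D$. Let $S'=(x',y')$ be an independent copy of $S$, and mark its quantities with a prime. Define
\[
\omega=(c^2+2\sigma^{-2})^{1/2},\qquad\Gamma=\mathrm e\,B\,\omega\,\omega'\,|K_D(x,x')|.
\]
We first prove that, for every kernel and distribution,
\begin{equation}\label{eq:master}
\mathrm{Corr}\big(p,g(S)\big)^2\le2500\,m\,\|\Gamma\|_{4m}.
\end{equation}
The correlation with a constant is taken to be zero.

\para{Step 1: expanding the likelihood ratio}
This step adapts the Hermite calculation of \citep{kwb}. Under $P_0$ the release is Gaussian. Let $L_S^{(t)}$ be the projection of the likelihood ratio \eqref{eq:LR} onto the Wiener chaos of degree $t$. We claim that
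\begin{equation}\label{eq:chaos}
\big|\E_0\big[L_S^{(t)}L_{S'}^{(t)}\big]\big|\le\Gamma^t\qquad(t\ge1).
\end{equation}
If $v=0$ then $L_S=1$, so assume $v,v'>0$. The variables $z_l=\sqrt{\beta/v}\,(f_l(x)-\mu_D(x))$ are independent. They have law $\N(0,1)$ under $P_0$, and law $\N(\nu,1-\tau)$ under $P_S$, where $\nu=c\sqrt{\beta v}$. Expand $L_S=\sum_{a\in\mathbb N^k}\hat L_a\,\mathrm{He}_a(z)/\sqrt{a!}$ in Hermite polynomials. Their generating function gives
\[
\hat L_a=\frac1{\sqrt{a!}}\,\E\prod_{l\le k}\big(\nu+\mathrm i\sqrt\tau\,W_l\big)^{a_l},\qquad W\sim\N(0,I_k).
\]
Jensen's inequality and the multinomial theorem then give
\[
\sum_{|a|=t}\hat L_a^2\le\frac{\E\,(k\nu^2+\tau|W|^2)^t}{t!}\le\frac{(t\,vB\omega^2)^t}{t!}\le(\mathrm e\,vB\omega^2)^t .
\]
The middle inequality uses $\tau\le v/\sigma^2$ and $\||W|^2\|_t\le2kt\le2Bt$. Under $P_0$, the variables $z_l$ and $z_l'$ have correlation $\varrho=K_D(x,x')/\sqrt{vv'}$. Hence the expectation in \eqref{eq:chaos} equals $\varrho^t\sum_{|a|=t}\hat L_a\hat L'_a$, and Cauchy--Schwarz proves the claim.

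Put $\delta=\|\Gamma\|_{4m}^{1/2}$. For any $g$ with $\|g\|_2=1$ and any $1\le t\le2m$, \eqref{eq:chaos} gives
\begin{equation}\label{eq:level}
\big\|\E_S[g(S)L_S^{(t)}]\big\|_{L^2(P_0)}^2\le\E\big[|g(S)g(S')|\,\Gamma^t\big]\le\|\Gamma\|_{2t}^t\le\delta^{2t}.
\end{equation}

\para{Step 2: covariance and variance}
If $\sqrt m\,\delta>1/50$, then \eqref{eq:master} is trivial. Assume otherwise. Normalize so that $\E_0p=\E g=0$ and $\E_0p^2=\E g^2=1$. Expectations without a subscript refer to the true joint law of $S$ and the release. Applying \eqref{eq:level} to $g$ and to the constant $1$ shows that $|\E[p\,g(S)]|$ and $|\E p|$ are at most $\sum_{t\ge1}\delta^t=\delta/(1-\delta)$.

It remains to bound the true variance of $p$ from below. Let $\bar L^{(t)}=\E_SL_S^{(t)}$, so that $\E p^2=1+\sum_{t=1}^{2m}\E_0[\bar L^{(t)}p^2]$. Gaussian hypercontractivity states that $\|h\|_s\le(s-1)^{t/2}\|h\|_2$ for $s\ge2$ and $h$ of degree at most $t$ \citep{odonnell}. With H\"older's inequality, and all norms taken under $P_0$, it gives
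\[
\big|\E_0[\bar L^{(t)}p^2]\big|\le\|\bar L^{(t)}\|_{m+1}\,\|p\|_{2+2/m}^2\le m^{t/2}\delta^t\,(1+2/m)^m\le\mathrm e^2\,50^{-t}.
\]
So $\mathrm{Var}(p)\ge1-\mathrm e^2/49-49^{-2}>0.8$. The correlation is therefore at most $2\delta$ in absolute value, which proves \eqref{eq:master}.

\para{Step 3: bounding $\Gamma$}
By H\"older's inequality and independence, $\|\Gamma\|_{4m}\le\mathrm e\,B\,\|\omega\|_{8m}^2\|K_D\|_{8m}$. Inserting \eqref{eq:moments} and $\ell\le C\log^2n$ proves the first bound of the theorem.

In the spherical setting we improve the estimate of $K_D$. For even $t$,
\[
\E\,K_D(x,x')^t=\big\langle\E\phi^{\otimes t},\,(H^{-1})^{\otimes t}\,\E\phi^{\otimes t}\big\rangle .
\]
Tensor powers preserve the order of positive semidefinite operators, and $H^{-1}\preceq\ell(I+n\Sigma)^{-1}$. Therefore
\[
\|K_D\|_t\le\ell\,\Big\|\sum_{j\ge0}\frac{w_j}{1+nw_j/N_j}\,G_j(q)\Big\|_t .
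\]
Fix $J$ with $B_*\le2d^{J/2}$. For $j<J$, \eqref{eq:tail} gives $\|G_j\|_t\le C(t/d)^{j/2}$. By \eqref{eq:weights}, each of these terms has norm at most $Ct^{J/2}/B_*$. By \eqref{eq:tail} and $\sum_jw_j=1$, the remaining terms together have norm at most $C(t/d)^{J/2}$. Thus $\|K_D\|_t\le C\ell\,t^{J/2}/B_*$, which gives the second bound. \qed

\subsection{Proof of Proposition~\ref{prop:query}}

Fix the attacker's randomness and a dataset $D$ satisfying \eqref{eq:good}. Apply Gram--Schmidt, in the norm $\|\cdot\|_D$, to the functions $K_D(\cdot,Q_t)$ of the successive queries. This gives functions $h_1,\dots,h_N$, each determined by the earlier answers. We set $h_t=0$ for a query in the span of its predecessors.

The answers of model $l$ are equivalent to their standardized innovations $Z_l\in\R^N$ under $P_0$. When $h_t=0$ we insert an independent standard Gaussian variable. Under $P_0$, all coordinates are independent $\N(0,1)$. Put $u=(h_t(x))_{t\le N}$, $a=c\sqrt\beta$ and $b=1/(v+\sigma^2)$. Bessel's inequality gives $|u|^2\le v\le1$.

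For fixed queries, \eqref{eq:update} gives $Z_l\sim\N(au,I-buu^\top)$ under $P_S$. The density of an adaptive transcript is the product of the same conditional densities, evaluated at the realized queries. So, with $M_l=\ip{u}{Z_l}$, the log-likelihood ratio of the transcript under $P_0$ against $P_S$ is
\[
\sum_{l\le k}\Big[\tfrac12\log(1-b|u|^2)-aM_l+\tfrac12a^2|u|^2+\frac{b\,(M_l-a|u|^2)^2}{2(1-b|u|^2)}\Big].
\]
Under $P_0$, each $M_l$ is a martingale sum with $\E_0M_l=0$ and $\E_0M_l^2=\E_0|u|^2$. Also $b/(1-b|u|^2)\le\sigma^{-2}$. The KL divergence of the transcripts is therefore at most $CB(1+c^2)\,\E_0|u|^2$.

Under $P_0$ the functions $h_t$ do not depend on $S$. So \eqref{eq:good} gives $\E_S\E_0|u|^2=\E_0\sum_t\|h_t\|_2^2\le N\ell/n$. Pinsker's inequality, Cauchy--Schwarz and \eqref{eq:alpha} now bound the total variation distance by $C\sqrt{BN\ell/n}+2n^{-\log n}$, which proves the claim. \qed

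\end{document}
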